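# How Often Can an Optimal Energy Trade-off Schedule Change?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ jobs of distinct densities arriving at a speed scalable processor, and the schedule that minimizes fractional weighted delay plus $\beta$ times energy. Barcelo, Cole, Letsios, Nugent and Pruhs proved that this schedule is continuous in $\beta$. They proposed to compute it by following $\beta$, and expected its configuration to change only polynomially often along the way. We strengthen continuity to an explicit Lipschitz bound, and we refute the expectation. For smooth, strictly convex power functions such as $s^\alpha$, and for every processor with at least three useful discrete speeds, the completion order of two jobs can reverse $n^{\Omega(\log n)}$ times. For $k$ discrete speeds we prove that the optimal schedule is piecewise affine in $\beta$, with $n^{O(k\log n)}$ pieces. Thus the worst case number of configuration changes is $n^{\Theta(\log n)}$ for every fixed $k\ge3$. For two speeds it is $O(n^2)$.**

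***Keywords*—scheduling; energy; speed scaling; homotopy; parametric optimization**

## 1. Introduction

A traveler who cares a little more about money, and a little less about time, will usually make only a small change to her itinerary. As she grows thriftier she may trade a flight for a train, and later the train for a bus, but we do not expect her to reverse the same decision over and over. An operating system that sets the speed of a processor makes a similar trade, between energy and delay. It is natural to ask whether its best schedule responds to the price of energy in an equally orderly way.

Our starting point is [1], which studied the schedule minimizing fractional weighted delay plus $\beta$ times energy. [1] showed that this schedule is the upper envelope of one line per job. The height of a line is a *hypopower*, a value of the derivative of power with respect to speed. The main theorem of [1] is that the initial hypopowers are continuous in $\beta$. This suggests a homotopic algorithm, which starts from an easy value of $\beta$ and tracks the optimum as $\beta$ moves.

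Continuity does not say what such tracking costs, and [1] identified two missing bounds. The first is on how fast the hypopowers move. The second is on how often the *configuration* changes. The configuration is the sequence of jobs run, together with whether each job completes before, at, or after the release of the next job to be run. For unit jobs and total integer delay, [2] showed that there are $O(n^2)$ changes. Question 3 of [1] asks for the number of changes under fractional weighted delay. Its authors expected a polynomial, but had no upper bound in terms of $n$.

We give the following results, for jobs of distinct densities and the power functions described in section 2:

- The initial hypopowers are locally Lipschitz in $\beta$, with an explicit constant. They become monotone when multiplied by $\beta$ (Theorem 1).
- Suppose that the power function is differentiable and strictly convex, or that the processor has at least three useful discrete speeds. Then the configuration can change $n^{(1/2-o(1))\log_2 n}$ times (Theorem 2).
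- With $k$ discrete speeds, the optimal schedule is piecewise affine in $\beta$, with $n^{O(k\log n)}$ pieces. For fixed $k$ and rational input, the optimal schedules for all $\beta$ can be computed together in quasi-polynomial time (Theorem 3).
- With two speeds, the configuration changes $O(n^2)$ times (Theorem 4).

For every fixed $k\ge3$ the answer to the question of [1] is therefore $n^{\Theta(\log n)}$. For the power function $s^\alpha$ we rule out a polynomial bound, but we prove no upper bound.

### 1.1. Related Results

Later work has concentrated on a single value of $\beta$. [3] gave a polynomial time algorithm that computes the optimal schedule for discrete speeds, and [4] showed that the continuous speed problem is also solvable in polynomial time. [5] proved NP-hardness for integer delay. [6] computed the entire trade-off curve when the quality of service measure is makespan. We know of no earlier superpolynomial lower bound, or subexponential upper bound, for the question of [1].

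The growth rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths. There the upper bound is due to [7], and the lower bound to [8], with refinements in [9], [10]. We borrow the halving argument of [7]. Our difficulty is that the parts of a schedule meet in real numbers, whereas the parts of a path meet in one of $n$ vertices. Like [8], our lower bound multiplies the number of pieces by a large factor while multiplying the size by a constant. It does so by composing sawtooth functions, as in [11]. We also use Cartesian trees [12], and split trees into clusters as in [13]. Our comparisons of two schedules develop the uniqueness argument of [1].

## 2. Preliminaries

There are $n\ge2$ jobs. Job $j$ has release time $r_j$, work $p_j>0$, weight $w_j>0$ and density $d_j=w_j/p_j$. We assume throughout that the densities are distinct, since otherwise the optimal schedule need not be unique. Preemption is allowed. A schedule that works on $j$ at rate $p_j(t)$, and has speed $s(t)$, costs
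$$\sum_j\int_{r_j}^\infty d_j(t-r_j)\,p_j(t)\,dt+\beta\int P(s(t))\,dt,$$
where $\beta>0$. Time starts at the first release, and we ignore sets of times of measure zero.

The power function $P$ is nonnegative, continuous and convex, with $P(0)=0$. Either there is a maximum speed, or $P(s)/s\to\infty$. Subtracting $P'(0)s$ from $P$ changes all costs by the same amount, so we assume $P'(0)=0$. For $q\ge0$ let
$$G(q)=\max_s\,(qs-P(s)).$$
Let $\sigma(q)$ be the largest maximizer if $q>0$, and let $\sigma(0)=0$. Thus $\sigma(q)$ is the speed at hypopower $q$. It is nondecreasing, it is positive for $q>0$, and it equals $G'$ wherever it is continuous.

A *$k$-speed processor* can idle or run at speeds $0<s_1<\dots<s_k$. Here $P$ is the linear interpolation of their powers. We require its slopes $0=c_1<\dots<c_k$ to be strictly increasing, which says that every speed is useful. Then $\sigma=s_l$ on $(c_l,c_{l+1})$, where $c_{k+1}=\infty$.

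A vector $b\in\mathbb R^n$ gives job $j$ the line
$$\ell_j(t)=b_j-d_j(t-r_j),\qquad t\ge r_j.$$
We treat idling as an additional job, of density $0$, whose line is identically $0$. Let $y(t)$ be the upper envelope of the lines. The schedule *induced* by $b$ runs the job with the highest line, at speed $\sigma(y(t)/\beta)$. Let $W_j(b,\beta)$ be the work that it does on $j$. We call $b$ a *certificate* if $W_j(b,\beta)=p_j$ for all $j$. The initial hypopowers of [1] are the numbers $q_j=b_j/\beta$.

A line that has been overtaken by a flatter line never returns to the top. So whenever a job is run, every denser job already released has been run for the last time. We call this property HDF, for highest density first.

The release times cut time into *slots*. A *run* is a maximal interval within one slot in which one job is run. Within a slot, densities decrease from run to run and the speed never increases. Every run but the last ends at a release or a completion, so there are at most $2n$ runs.

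The *pattern* of a schedule is the set of triples (slot, job, speed) that occur in it. The pattern determines the sequence of runs in each slot, and these sequences determine the configuration.

## 3. Characterizing the Dependence on β

In section 3.1 we recall the optimality conditions and derive a comparison principle from them. In section 3.2 we use this principle to bound the movement of the hypopowers.

### 3.1. Comparing Certificates

Lemma 1 is the characterization of [1], and of [3] for discrete speeds. We include a short proof that covers both cases.

**Lemma 1.** *The certificates form a nonempty compact set, and each of them induces the unique optimal schedule.*

*Proof:* Let $\Phi(b)=\int\beta G(y(t)/\beta)\,dt-\sum_jp_jb_j$. This function is convex. It tends to infinity with $\|b\|$, because the integral grows at least quadratically as $\max_jb_j\to\infty$. Ties between lines, and discontinuities of $\sigma$, affect only a null set of times. Hence $\partial\Phi/\partial b_j=W_j(b,\beta)-p_j$, and the certificates are exactly the minimizers of $\Phi$.

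Any feasible schedule costs
$$\sum_jp_jb_j-\int\Big(\sum_jp_j(t)\ell_j(t)-\beta P(s(t))\Big)dt\ \ge\ -\Phi(b).$$
Equality holds exactly when the schedule is the one induced by $b$. ■

The next lemma says that lines which do too much work bound a certificate from above, and that lines which do too little bound it from below.

**Lemma 2.** *Fix $\beta$, a certificate $b$, and any vector $\hat b$.*

1. *If $W_j(\hat b,\beta)\ge p_j$ for all $j$, then the coordinatewise minimum of $b$ and $\hat b$ is a certificate. Further, $b_j\le\hat b_j$ whenever $W_j(\hat b,\beta)>p_j$.*
2. *If $W_j(\hat b,\beta)\le p_j$ for all $j$, then $b_j\ge\hat b_j$ whenever $W_j(\hat b,\beta)<p_j$.*

*Proof:* For the first part, let $Q=\{j:b_j>\hat b_j\}$. Whenever $\hat b$ runs a job of $Q$, so does $b$, and at least as fast. Thus
$$\sum_Qp_j=\sum_QW_j(b,\beta)\ge\sum_QW_j(\hat b,\beta)\ge\sum_Qp_j.$$
So $W_j(\hat b,\beta)=p_j$ on $Q$, and the two schedules run $Q$ at the same times. The minimum of the two vectors induces the schedule of $\hat b$ at these times, and the schedule of $b$ at all other times. It is therefore a certificate.

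The second part follows from the same inequalities, with the two vectors exchanged and $Q=\{j:b_j<\hat b_j\}$. ■

### 3.2. The Hypopowers are Locally Lipschitz

By Lemmas 1 and 2 there is a coordinatewise least certificate $b(\beta)$. Let $q_j(\beta)=b_j(\beta)/\beta$ and $q_{\max}(\beta)=\max_jq_j(\beta)$. When $\beta$ grows, the old lines do too little work, and raising all of them by a suitable common amount does too much. This gives the following bounds.

**Theorem 1.** *Let $0<\beta<\beta'$ and $x=\beta/\beta'$. Then for every job $j$,*
$$x\,q_j(\beta)\ \le\ q_j(\beta')\ \le\ x\,q_j(\beta)+(1-x)\,q_{\max}(\beta).$$
*In particular, $\beta q_j(\beta)$ is nondecreasing, $q_{\max}$ is nonincreasing, and $|q_j(\beta')-q_j(\beta)|\le(1-x)\,q_{\max}(\beta)$.*

*Proof:* Write $b=b(\beta)$ and $b'=b(\beta')$. Since $W_j(b',\beta)\ge W_j(b',\beta')=p_j$, Lemma 2 and the minimality of $b$ give $b\le b'$.

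Now raise every $b_j$ by $\eta=(\beta'/\beta-1)\max_ib_i$, and call the result $\hat b$. Each job keeps all the times at which it was run. At these times $(y+\eta)/\beta'\ge y/\beta$, because $y\le\max_ib_i$. So $W_j(\hat b,\beta')\ge p_j$, and hence $b'\le\hat b$. Dividing $b\le b'\le\hat b$ by $\beta'$ gives the theorem. ■

## 4. The Configuration Can Change Superpolynomially Often

In this section we prove the lower bound. In section 4.1 we build small formulas whose values oscillate many times. In section 4.2 we turn a formula into nested jobs. In section 4.3 we show that, for $\beta$ near $1$, the optimal schedule evaluates the formula.

**Theorem 2.** *Suppose that $P$ is differentiable and strictly convex, or that the processor has $k\ge3$ speeds. Then there are instances with at most $n$ jobs in which the completion order of two fixed jobs reverses at least $n^{(1/2-o(1))\log_2n}$ times as $\beta$ increases.*

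Fix heights $0<h_0<h_1<h_2$ with distinct speeds $\sigma_i=\sigma(h_i)$. In the strictly convex case, choose them where $\sigma$ is continuous and strictly increasing. In the discrete case, choose them where $\sigma$ is locally constant. Define
$$\rho=\frac{\sigma_0}{\sigma_2},\qquad Y=\frac{P(\sigma_2)-P(\sigma_0)}{\sigma_2-\sigma_0},\qquad \psi(h)=P(\sigma(h))-Y\sigma(h).$$
In both cases $\psi(h_1)<\psi(h_0)=\psi(h_2)$. In the strictly convex case $Y<h_2$, so $\psi$ is continuous and strictly increasing near $h_2$.

### 4.1. Formulas that Oscillate

A *staircase* is a continuous function $S:\mathbb R\to\mathbb R$ with $S(0)=0$. It has slope $0$ on finitely many disjoint compact subintervals of $[0,\infty)$, its *flats*, and slope $1$ elsewhere.

A *formula* is a rooted forest whose nodes have values depending on $\theta\in[0,1]$:

- A leaf $j$ has a coefficient $\gamma_j\ne0$, and its value is $\gamma_j\theta$.
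- Any other node $j$ is a *gate*, and has a staircase $S_j$. Its value is $\rho S_j(I_j)$, where its *input* $I_j$ is the sum of the values of its children.

The value of a formula is the sum of the values of its roots. Its size is its number of nodes plus its number of flats.

Let $T_N(\theta)$ be the distance from $N\theta$ to the nearest even integer. For positive integers $M$ and $N$ we have $T_M\circ T_N=T_{MN}$. A sawtooth is a staircase minus a linear function, so composing with $T_M$ costs one gate and two copies of the input.

**Lemma 3.** *Let $L\ge0$ and $N=2^{L(L+1)/2}$. For every real $c\ne0$ there is a formula of size $(L+4)2^{L-1}-1$ with value $c\,T_N$.*

*Proof:* For $L=0$, take one leaf. For $L\ge1$, let $M=2^L$ and $z=T_{N/M}(\theta)\in[0,1]$. On $[0,1]$ define
$$S(z)=\tfrac12\big(z+\operatorname{sign}(c)\,T_M(z)/M\big),$$
and extend $S$ with slope $1$. This is a staircase with $M/2$ flats, and
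$$c\,T_N(\theta)=c\,T_M(z)=2|c|M\,S(z)-|c|Mz.$$
Put $c'=2|c|M/\rho$. By induction there are formulas with values $c'z$ and $-|c|Mz$. Place the first below a new gate with staircase $I\mapsto c'S(I/c')$, and place the second beside it. The resulting formula has value $cT_N$. The sizes obey $m_0=1$ and $m_L=2m_{L-1}+1+2^{L-1}$, which gives the stated size. ■

### 4.2. Turning a Formula into Jobs

Take the formula with value $T_N$. Place it below a new gate, the *detector*, whose only flat is $[1/3,2/3]$. Place the detector below one more node, the *root*. Number the nodes $1,2,\dots$ with parents before children, and write $\bar j$ for the parent of $j$. This tree is now fixed, and $\epsilon>0$ is a small parameter.

Each node $j$ becomes a job, whose line starts at a height $H_j$ and which finishes at a height $B_j$. These heights will be close to the following nominal pair $(h,h')$:

- $(h_2,h_0)$ for a gate or the root;
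- $(h_2,h_1)$ for a leaf with $\gamma_j>0$;
- $(h_1,h_0)$ for a leaf with $\gamma_j<0$.

*Densities.* For a leaf let
$$\tau_j^0=\frac{\gamma_j\,\sigma(h)}{\sigma(h')\,(\psi(h)-\psi(h'))}>0.$$
For any other node let $\tau_j^0=\epsilon^{-e}$, where $e$ is the length of a longest downward path from $j$. Set $\tau_j=(1+j\epsilon)\tau_j^0$ and $d_j=1/\tau_j$. For small $\epsilon$ the densities are distinct, and $\tau_j/\tau_{\bar j}=O(\epsilon)$.

*Heights.* Set $B_j=h'+j\sqrt\epsilon$. The line of a child $c$ of $j$ will cross the line of $j$ at height $B_c$. It then hides the part of the line of $j$ between the heights $B_c$ and
$$B_c^+=B_c+(\tau_c/\tau_j)(H_c-B_c).$$
For a function $f$, write
$$f[j]=f(H_j)-f(B_j)-\sum_{c\text{ child of }j}\big(f(B_c^+)-f(B_c)\big).$$
For a leaf set $H_j=h$. For the other nodes, working upwards, choose $H_j=h_2+o(1)$ so that
$$\psi[j]=0.\tag{1}$$
In the discrete case $H_j=h_2$ works. In the strictly convex case, (1) prescribes a value $\psi(h_2)+o(1)$ for $\psi(H_j)$, and this value is attained near $h_2$.

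The hidden intervals $[B_c,B_c^+]$ have length $O(\epsilon)$. So for small $\epsilon$ they are disjoint and lie inside $(B_j,H_j)$.

*Times.* Release the root at time $0$, at its height $H_j$. Working downwards, draw the line of each other node $j$ through the point of height $B_j$ on its parent's line. Release $j$ when its line has height $H_j$. For every node, let $C_j$ be the time at which its line has height $B_j$. At the root's time $C_j$, release one *final job*, less dense than every node, with initial height $h_2$.

The intervals $[r_j,C_j]$ are nested according to the tree. A line is above its parent's line on $[r_j,C_j)$, and below it afterwards. So the induced schedule runs the deepest node whose interval contains the current time, and at the end it runs the final job. Let $p_j^0$ be the work that this schedule does on $j$ when $\beta=1$.

*Blockers.* It remains to represent the flats. For a gate $j$, define the increasing function
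$$\lambda_j(I)=\frac{I-\rho S_j(I)}{\sigma_2-\sigma_0}.$$
The *windows* of $j$ are the images of its flats under $\lambda_j$. Let $\phi_j$ be the staircase whose flats are these windows. For a leaf, let $\phi_j$ be the identity. Off the flats of $S_j$, the function $\lambda_j$ has slope $1/\sigma_2$. Therefore every gate satisfies
$$\sigma_0\,\phi_j(\lambda_j(I))=\rho S_j(I).\tag{2}$$

Let $\delta>0$ be a second small parameter. For each window $[\omega,\omega']$ of a gate $j$, add a *blocker*. This is a job with release time $C_j+\delta\omega$ and work $\delta\sigma(B_j)(\omega'-\omega)$. The blockers have distinct densities, independent of $\delta$ and larger than those of all nodes.

The work $p_j$ of a node $j$ is $p_j^0$ minus the total work of its children's blockers. The final job keeps its work $p_j^0$. All weights are $w_j=d_jp_j$. This completes the instance.

### 4.3. The Optimal Schedule Evaluates the Formula

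Let $\beta=1+\delta\theta$, and suppose that the line of each node $j$ rises by $\delta(Y\theta+x_j)$. Its crossing with its parent's line moves to $C_j+\delta\xi_j$, and we will see that it takes about $\delta F_j$ units of work from its parent, where
$$\xi_j=\frac{x_j-x_{\bar j}}{d_j-d_{\bar j}},\qquad F_j=\sigma(B_j)\,\phi_j(\xi_j).$$
For the root put $F_j=0$. The first order condition for every node to receive the right amount of work is
$$\tau_j\,\sigma[j]\,x_j+F_j=\tau_j\,\psi[j]\,\theta+\sum_{c\text{ child of }j}F_c.\tag{3}$$
Lemma 4 shows that this system evaluates the formula. Lemma 5 shows that it describes the optimal schedule.

**Lemma 4.** *Fix $\theta\in[0,1]$. For small $\epsilon$ the system (3) has a solution, and $\xi_j\to\lambda_j(I_j(\theta))$ for every gate $j$ as $\epsilon\to0$.*

*Proof:* For small $\epsilon$ all $\sigma[j]$ are positive. The system says that the gradient of
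$$\sum_j\tau_j\big(\tfrac12\sigma[j]x_j^2-\psi[j]\theta x_j\big)+\sum_{j\ne\text{root}}\sigma(B_j)(d_j-d_{\bar j})\int_0^{\xi_j}\phi_j$$
vanishes. The second sum is nonnegative, so this function has a minimizer.

Put $z_j=\tau_jx_j$. Then $\xi_j=z_j+O(\epsilon\|z\|)$. Using (1), the following equations hold up to errors $o(1)(1+\|z\|)$:
$$\begin{aligned}
\text{leaf:}\quad&\sigma(h)z_j=\tau_j^0(\psi(h)-\psi(h'))\theta,&&F_j=\sigma(h')z_j;\\
\text{gate:}\quad&(\sigma_2-\sigma_0)z_j+F_j=\textstyle\sum_cF_c,&&F_j=\sigma_0\phi_j(z_j);\\
\text{root:}\quad&(\sigma_2-\sigma_0)z_j=\textstyle\sum_cF_c.
\end{aligned}$$
These equations can be solved uniquely from the leaves upwards. The solution is a Lipschitz function of the errors, with a constant independent of $\epsilon$.

Let $z^0$ be the solution without errors. In it, a leaf has $F_j=\gamma_j\theta$. By (2) and induction, a gate has $z_j^0=\lambda_j(I_j)$ and $F_j=\rho S_j(I_j)$. Finally, $\|z-z^0\|\le o(1)(1+\|z\|)$ implies $z\to z^0$. ■

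**Lemma 5.** *Fix a small $\epsilon$, a value $\theta$, and a solution $x$ of (3). As $\delta\to0$, every certificate for $\beta=1+\delta\theta$ satisfies $b_j=H_j+\delta(Y\theta+x_j)+o(\delta)$ for all nodes $j$.*

*Proof:* Fix $\eta\ne0$, and put $\hat b_j=H_j+\delta(Y\theta+x_j+\eta)$ for the nodes. By continuity, we can choose the lines of the final job and of the blockers so that these jobs receive exactly their work. The blocker for a window $[\omega,\omega']$ of $j$ runs at speed $\sigma(B_j)+o(1)$. It therefore occupies $[C_j+\delta\omega,\ C_j+\delta\omega'+o(\delta)]$, and different blockers do not meet.

We compute the work done on a node $j$. First freeze the times at which $j$ is run, and ignore the blockers. While its line falls from height $y_1$ to height $y_2$, the job receives work
$$\tau_j\big(\beta G(y_1/\beta)-\beta G(y_2/\beta)\big).$$
All these endpoints are near $h_0$, $h_1$ or $h_2$, where $G$ is continuously differentiable. At $\beta=1$, the partial derivatives of $\beta G(y/\beta)$ in $y$ and in $\beta$ are $\sigma(y)$ and $-P(\sigma(y))$. So with frozen times, $j$ receives
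$$p_j^0+\delta\tau_j\big(\sigma[j](x_j+\eta)-\psi[j]\theta\big)+o(\delta).$$

The times at which nodes are run actually change only within $O(\delta)$ of the crossings $C_j$. Near $C_j$, the time not taken by blockers goes to $j$ before $C_j+\delta\xi_j$, and to $\bar j$ afterwards. All windows lie in $[0,\infty)$. So, up to $o(\delta)$, job $j$ gains $\delta F_j$, and $\bar j$ loses $\delta F_j$ plus the work of the blockers of $j$. The latter amount was already subtracted in the definition of $p_{\bar j}$. By (3),
$$W_j(\hat b,\beta)=p_j+\delta\eta\,\tau_j\sigma[j]+o(\delta).$$
For small $\delta$, Lemma 2 now gives $b_j\le\hat b_j$ for all nodes if $\eta>0$, and $b_j\ge\hat b_j$ if $\eta<0$. Since $|\eta|$ is arbitrary, the lemma follows. ■

*Proof of Theorem 2:* Let $j$ be the detector. Its window $[\omega,\omega']$ lies strictly between $\lambda_j(0)$ and $\lambda_j(1)$. At $\theta=i/N$, for $i=0,\dots,N$, its input is $i\bmod2$.

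By Lemma 4, fix $\epsilon$ so that $\xi_j<\omega$ for even $i$ and $\xi_j>\omega'$ for odd $i$. Then take $\delta$ small. By Lemma 5, at $\beta=1+\delta i/N$ the lines of the detector and the root cross at time $C_j+\delta\xi_j+o(\delta)$.

For even $i$, the crossing precedes the release of the detector's blocker. The detector is not run after the crossing, so it completes first.

Now let $i$ be odd. The blockers are the densest jobs, their total work is $O(\delta)$, and the speed is at least $\sigma_0$ during the root's interval. So every blocker completes within $O(\delta)$ of its release. In particular, the detector's blocker runs without interruption, at speed at least $\sigma(B_j)-o(1)$. It completes by $C_j+\delta\omega'+o(\delta)$, which is before the crossing. The detector is run just before the crossing, so it completes second.

Thus the order reverses at least $N=2^{L(L+1)/2}$ times. The instance has $(L+4)2^{L-1}+3$ jobs, so we may take $L=\log_2n-O(\log\log n)$. ■

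## 5. Applying the Homotopic Approach with Discrete Speeds

In this section the processor has $k$ speeds. In section 5.1 we cut schedules into fragments, and show that each type of fragment is possible for an interval of $\beta$. In sections 5.2 and 5.3 we show that few types are possible for any one $\beta$. Section 5.4 combines these facts to prove the following theorem, and section 5.5 treats two speeds.

**Theorem 3.** *On a $k$-speed processor, $(0,\infty)$ splits into $n^{O(k\log n)}$ intervals, some possibly single points, on each of which the optimal pattern is constant. On each interval, the times at which the job or the speed switches are affine in $\beta$. For rational input, all the intervals and affine functions can be computed in time $n^{O(k\log n)}$ times a polynomial in the input length.*

### 5.1. Cutting a Schedule into Fragments

Arrange the runs of an optimal schedule in a binary tree. The root is the last run of least density, and its two subtrees are built in the same way from the earlier runs and from the later runs. The root is the final idle run, which we discard.

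A subtree $R$ occupies an interval $[u,v)$. Its *exit job* is the job of the next run. By construction, the exit job is no denser than any job of $R$. The run preceding $R$, if there is one, is strictly less dense than every job of $R$. HDF gives three consequences:

- The time $u$ is a release time, and no job of $R$ is released before $u$.
- Every job of $R$, except possibly the exit job, is run only in $R$.
- The jobs of $R$ are its least dense job and all denser jobs released in $[u,v)$.

A *cluster* is a subtree $R$, or a set $R\setminus R'$ where $R'$ is a proper subtree of $R$. Let $o$ be the exit job of $R$. If $R'$ is absent or ends where $R$ ends, the cluster occupies one interval, which we again call $[u,v)$. Otherwise it occupies $[u,u')\cup[v',v)$, where $u\le u'$. In that case we call $[u',v')$ the *hole*, and write $g$ for the exit job of $R'$.

Let $J$ consist of $o$ and the jobs of the cluster. We call $o$ and $g$ *free*. Every other job of $J$ is run entirely within the cluster. The job $o$ is the least dense in $J$, and no other job of $J$ is released before $u$.

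The *frame* of the cluster records $J$, the free jobs, the release times $u$ and $u'$, the slot just after $v'$, and the slot just before $v$. By the consequences above, a frame is specified by $O(1)$ jobs and slots. So there are $n^{O(1)}$ frames over all $\beta$.

A *fragment* for a frame and a value $\beta$ is a choice of $v'$ and $v$ in their slots, and of lines for the jobs of $J$, such that the following hold on the domain $A=[u,u')\cup[v',v)$:

- The envelope of these lines is nonnegative. If the idle job is in $J$, its line is $0$.
- The induced schedule does exactly $p_j$ work on each job $j$ that is not free.
- The induced schedule runs $g$ just after $v'$.

Without a hole, $A=[u,v)$ and the last condition is dropped.

A *type* is the frame and pattern of a cluster of the optimal schedule, for some $\beta$. A type is *alive* at $\beta$ if some fragment for $\beta$ has this frame and pattern. In particular, the types of all clusters of the optimal schedule for $\beta$ are alive at $\beta$.

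**Lemma 6.** *Each type is alive on an interval of $\beta$. Each pattern of a whole schedule is optimal on an interval of $\beta$, on which the switching times are affine.*

*Proof:* A pattern determines an ordered list of segments, each with one slot, one job and one speed. Take the segment endpoints, the numbers $b_j$ and $\beta$ as unknowns. We require that:

- the segments have positive length and fit their slots;
- each job that is not free receives its work;
- at both ends of each segment, the line of its job is highest among the jobs released by the start of the slot;
- at both ends of a segment of speed $s_l$, this line lies between $\beta c_l$ and $\beta c_{l+1}$.

These conditions are necessary and sufficient, and they are linear in the unknowns. So the solution set is convex, and its projection to $\beta$ is an interval.

For a whole schedule, Lemma 1 shows that $\beta$ determines the switching times. A function on an interval whose graph is a convex set is affine. ■

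### 5.2. Comparing Two Fragments

Fix $\beta$ and a frame. Let $S$ and $\tilde S$ be two fragments, with tildes marking the quantities of the second, and put $\Delta_j=b_j-\tilde b_j$. Every statement below also holds with the two fragments exchanged.

Suppose that at some time $S$ runs $j$ and $\tilde S$ runs $j'$. Then $\Delta_j\ge y-\tilde y\ge\Delta_{j'}$, and ties between different lines can be ignored. Thus:

> $(*)$ $\Delta_j\ge\Delta_{j'}$, strictly if $j\ne j'$. If $\Delta_{j'}\ge0$, then $S$ is at least as fast as $\tilde S$ at this time.

**Lemma 7.** *Let $Q$ be a set of jobs that are not free, with $\Delta_j\ge0$ on $Q$. If $S$ runs a job of $Q$ whenever $\tilde S$ does, then they run $Q$ at the same times and at the same speeds.*

*Proof:* By $(*)$, $S$ is at least as fast at those times. Speeds on $Q$ are positive, and both fragments do the same total work on $Q$. ■

Consider the jobs that are not run at the same times and speeds in the two fragments. Call such a job *red* if $\Delta_j>0$, and *blue* if $\Delta_j<0$. A time is red if $\tilde S$ runs a red job, and blue if $S$ runs a blue job. A difference between the fragments must originate at one of a few boundary points, and this limits how often the colors alternate.

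**Lemma 8.** *No time has both colors. Along any increasing sequence of colored times, the color changes $O(1)$ times.*

*Proof:* For a red job $j$ let
$$Z_j=\{t\in\tilde A:\ t\ge r_j,\ \ell_j(t)>\tilde y(t)\}.$$
The *red sets* are these sets and the at most two intervals of $\tilde A\setminus A$. They cover the red times. Define the blue sets symmetrically.

Let $j$ be red and not free. By Lemma 7 with $Q=\{j\}$, there is a time at which $\tilde S$ runs $j$ and $S$ does not. Either this time lies in $\tilde A\setminus A$, or $S$ then runs a job $j'$ with $\Delta_{j'}>\Delta_j$. In the second case $j'$ is red and $Z_j$ meets $Z_{j'}$. Repeating this step, we end at a free red job or at an interval of $\tilde A\setminus A$. So the red sets form at most four groups, each connected through intersections. The same holds for the blue sets.

A red set and a blue set are disjoint. We claim that they also do not *interleave*, that is, no four increasing times lie alternately in the two sets. This is clear if one of them is an interval. Otherwise, suppose that $t_1,t_3$ lie in the set of a red job $j$, and that $t_2,t_4$ lie in the set of a blue job $j'$. The affine function $\ell_j-\tilde\ell_{j'}$ is then negative at $t_2$, positive at $t_3$ and negative at $t_4$, which is impossible. The other order is symmetric.

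Wrap the time axis around a circle. Disjoint sets that do not interleave have disjoint convex hulls. So the hulls of a red group and the hulls of a blue group form two disjoint path-connected subsets of the disk. Hence the two groups do not interleave. Each of the at most 16 pairs of groups therefore accounts for at most one change from red to blue. ■

We next relate the colors to which fragment is further along. A job *finishes* at the end of its last run in the fragment, except that $o$ never finishes. The *checkpoints* are the release times in $(u,u']\cup(v',v)$, or in $(u,v)$ if there is no hole. They depend only on the frame.

Let $E(h,t)$ be the set of jobs of $J$ that are released before $t$ and are at least as dense as the job $h$. A fragment is *$h$-clear* at $t$ if it has finished $E(h,t)$ by time $t$. For $h\ne o$, it is $h$-clear at $u$. By HDF, if it is not $h$-clear at a checkpoint, then in the slot ending there it runs only jobs at least as dense as $h$.

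Suppose that $\tilde S$ is $h$-clear at $a$, that it runs only jobs at least as dense as $h$ during $[a,t)$, and that $S$ is $h$-clear at $t$. We then call $[a,t)$ a *block* of $\tilde S$, with job set $U=E(h,t)\setminus E(h,a)$. We have $o\notin U$, and:

> $(**)$ During $[a,t)$, $\tilde S$ runs only jobs of $U$. The fragment $S$ runs jobs of $U$ only during $[a,t)$.

Finally, $h$ is *linked* at $t$ in a fragment if there is a hole, $t>v'$, and the fragment is $h$-clear at no checkpoint in $(v',t)$. Informally, the delay caused by the hole still affects $h$. A job that is not linked can finish earlier only if its line is higher.

**Lemma 9.** *Suppose that $\tilde S$ runs $h$ just before $t$, that $S$ is $h$-clear at $t$, and that $S$ finishes $E(h,t)$ strictly earlier than $\tilde S$ does. If $h$ is not linked at $t$ in $\tilde S$, then $h$ is red.*

*Proof:* Among $u$ and the checkpoints before $t$, let $a$ be the last at which $\tilde S$ is $h$-clear. Then $[a,t)$ is a block that avoids the hole.

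Its job set $U$ does not contain $g$. Indeed, if $t\le u'$ then $S$ has not finished $g$ by $t$, and otherwise $g$ is released before $a$. So $U$ has no free job.

Let $Q=\{j\in U:\Delta_j\le0\}$. By $(*)$ and $(**)$, $\tilde S$ runs a job of $Q$ whenever $S$ does. By Lemma 7 they run $Q$ at the same times. But $h$ is the last job of $E(h,t)$ that $\tilde S$ finishes, so $\tilde S$ runs $h$ after $S$ has finished $U$. Thus $h\notin Q$, and $h$ is red. ■

To handle linked jobs, we measure how far along a fragment is. Suppose that the job run just before a checkpoint $t$ is the $i$-th densest in $J$. The *progress* $\pi(t)$ is $2i$ if this job finishes at $t$, and $2i-1$ otherwise. For a checkpoint $t$ after the hole, the *record* $\pi^*(t)$ is the largest progress at the checkpoints in $(v',t]$. When counting sign changes we ignore zeros.

**Lemma 10.** *The sequence $\pi^*-\tilde\pi^*$ changes sign at most once.*

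*Proof:* Suppose, by symmetry, that it has signs $+,-,+$ at checkpoints $t_1<t_2<t_3$. Move each of them back to a checkpoint where the larger of the two records is attained. Records are nondecreasing, so this preserves the signs and the order.

Let $h_1$ be the least dense job that $\tilde S$ runs in $[\tilde v',t_1)$, and say that it is the $i$-th densest. Then $\pi(t_1)>\tilde\pi^*(t_1)\ge2i-1$. There are two cases.

- If $\pi(t_1)>2i$, then $S$ finishes $E(h_1,t_1)$ before $t_1$, while $\tilde S$ runs a job of this set just before $t_1$.
- If $\pi(t_1)=2i$, then $S$ finishes this set at $t_1$. Here $\tilde\pi^*(t_1)=2i-1$, so $\tilde S$ has not finished $h_1$ by $t_1$.

In both cases $S$ is $h_1$-clear at $t_1$. Also, $\tilde S$ finishes $E(h_1,t_1)$ strictly later than $S$, and not before $t_1$.

Among $u$ and the checkpoints up to $u'$, let $a_1$ be the last at which $\tilde S$ is $h_1$-clear. Then $[a_1,t_1)$ is a block of $\tilde S$ that contains the holes of both fragments, and its job set $U_1$ contains $g$. In the same way we obtain a job $h_2$ and a block $[a_2,t_2)$ of $S$, and a job $h_3$ and a block $[a_3,t_3)$ of $\tilde S$. Their job sets $U_2$ and $U_3$ also contain $g$. Since $\tilde\pi^*(t_3)>\pi^*(t_2)$, the job $h_3$ is no denser than $h_2$. So $S$ finishes $U_2$ by $t_3$.

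Consider a time just before $S$ finishes $U_2$. It lies in $(t_1,t_3)$. At this time $S$ runs a job $j\in U_2\setminus U_1$, and $\tilde S$ runs a job $j'\in U_3\setminus U_2$. By $(*)$, $\Delta_j>\Delta_{j'}$.

Let $Q$ consist of the jobs of $U_2\setminus U_1$ with $\Delta\ge0$. None of them is free. By $(**)$, $\tilde S$ runs $Q$ only in $[a_2,t_2)\setminus[a_1,t_1)$. This set lies in $A$, and on it $S$ runs only jobs of $U_2\setminus U_1$. So by $(*)$ and Lemma 7, the fragments run $Q$ at the same times. Since $j'\notin Q$, we get $j\notin Q$, that is, $\Delta_j<0$.

The same argument for $U_3\setminus U_2$, with the fragments exchanged, gives $\Delta_{j'}>0$. This contradicts $\Delta_j>\Delta_{j'}$. ■

### 5.3. Few Types are Alive for Each β

We turn bounds on sign changes into counts with the Sauer–Shelah lemma [14], [15]. It states that a family of subsets of an $m$-set that shatters no set of size $e+1$ has at most $(m+1)^e$ members. It has the following consequence.

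> *Counting principle.* If the difference of any two sequences in a family $\mathcal Z\subseteq\{1,\dots,K\}^m$ changes sign at most $e$ times, then $|\mathcal Z|\le(mK+1)^{e+1}$.

To see this, encode $z$ as the set $\{(i,\kappa):\kappa\le z_i\}$. A shattered set has distinct first coordinates. If it had size $e+2$, its two alternating subsets would give a difference with $e+1$ sign changes.

We apply the principle three times: to the records, to the progress values, and to the speeds.

**Lemma 11.** *For each $\beta$, at most $n^{O(k)}$ types are alive.*

*Proof:* It suffices to count the patterns of fragments for one frame. By Lemma 10 there are $n^{O(1)}$ record sequences. Fix one of them.

*The runs.* Suppose that $\pi(t)>\tilde\pi(t)$. Let $h$, the $i$-th densest job, be run by $\tilde S$ just before $t$. Then $S$ is $h$-clear at $t$, and it finishes $E(h,t)$ strictly earlier than $\tilde S$.

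If $h$ were linked at $t$ in $\tilde S$, then $\tilde\pi\le2i-1$ at all earlier checkpoints after the hole. This would give $\tilde\pi^*(t)=\tilde\pi(t)<\pi^*(t)$, although the records are equal. So Lemma 9 applies, and the times just before $t$ are red. Likewise, $\pi(t)<\tilde\pi(t)$ makes them blue. By Lemma 8 there are $n^{O(1)}$ progress sequences.

The jobs run in a slot are the released, unfinished jobs that are at least as dense as the last job of the slot. In the last slot every unfinished job other than $o$ is run. So the progress sequence determines the runs of every slot, except for whether $o$ is run in the last one. Fix the runs.

*The speeds.* The pattern is now determined by the speeds at the two ends of each run. There are $(k+1)^2$ choices for the ends at $v'$ and $v$. Every other end is at a release time or at a *crossing*, where a job $h$ finishes inside a slot and a less dense job starts. Call the crossing linked if $h$ is linked at that time. This depends only on the runs.

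We claim that the heights of the linked crossings strictly decrease over time. Let $C<C'$ be two of them, with $h$ finishing at $C'$. At every time $t\in[C,C')$, some job $j\in E(h,t)$ is unfinished. At a checkpoint this is the definition of being linked, and at any other time we may take the job run just after $t$. This job finishes at some time $t'\in(t,C']$, and
$$y(t^-)\ge\ell_j(t)>\ell_j(t')=y(t'^-).$$
Iterating from $t=C$ proves the claim. So the speeds on the two sides of the linked crossings form a nonincreasing sequence, for which there are at most $(2n+1)^k$ choices.

Now take any remaining end of a run, and suppose that $S$ is faster there than $\tilde S$. If this end occurs at the same time in both fragments, then the job of the run is red, and so are the adjacent times in the run.

Otherwise it is an unlinked crossing, at which a job $h$ finishes at times $C\ne\tilde C$. If $C>\tilde C$, then Lemma 9 with the fragments exchanged gives $\Delta_h<0$. Then $y(C)<\tilde y(\tilde C)$, and $S$ is not faster. Hence $C<\tilde C$, and by Lemma 9 the times just before $\tilde C$ are red.

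In all cases we have found red times adjacent to the later of the two occurrences of this end. Symmetrically, we find blue times there if $S$ is slower. These times occur in the same order as the ends themselves. By Lemma 8 there are $(nk)^{O(1)}$ choices for the remaining speeds. Multiplying the counts gives $n^{O(k)}$. ■

### 5.4. The Optimal Schedule has Quasi-Polynomially Many Pieces

A cluster is assembled from a few clusters of half its size, and these must all be alive for the same $\beta$. Lemmas 6 and 11 leave few such combinations.

*Proof of Theorem 3:* Let $M(m)$ be the number of types with at most $m$ runs. Consider a cluster with at most $m$ runs. It is a connected part of a binary tree, so it has a run $z$ whose deletion leaves components of size at most $m/2$. Delete $z$. If the cluster is $R\setminus R'$, also delete the lowest common ancestor of $z$ and the root of $R'$. At most five components remain, and each is a cluster with at most $m/2$ runs.

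The type of the original cluster is determined by its frame, the patterns of the at most two deleted runs, and the types of these components. There are $(nk)^{O(1)}$ choices for the frame and the deleted runs.

By Lemma 6, the types with at most $m/2$ runs cut the $\beta$ axis into at most $4M(m/2)+1$ points and open intervals, on each of which the same such types are alive. The components are alive at a common $\beta$. Applying Lemma 11 to each of the at most five components gives
$$M(m)\le n^{O(k)}\big(M(m/2)+1\big).$$
Since $M(m)=0$ for $m<1$, we get $M(2n)=n^{O(k\log n)}$. An optimal schedule without its final idle run is a cluster. So there are $n^{O(k\log n)}$ optimal patterns, and Lemma 6 gives the intervals and the affine functions.

To compute them, use the polynomial time algorithm of [3] to find the optimal schedule for one rational $\beta$. Read off its pattern, and find its interval and affine functions from the linear system of Lemma 6, by linear programming. Repeat at any value of $\beta$ that is not yet covered. The endpoints of the intervals have polynomial bit length, so such a value can be chosen with polynomial bit length as well. Every round finds a new pattern. ■

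### 5.5. Two Speeds

The requirement $k\ge3$ in Theorem 2 cannot be weakened. With two speeds there is only one threshold between positive speeds, so increasing $\beta$ amounts to lowering the idle line.

**Theorem 4.** *On a 2-speed processor, the optimal configuration changes $O(n^2)$ times.*

*Proof:* Let $S$ and $\tilde S$ be optimal for $\beta>\tilde\beta$. Regard them as fragments on the whole time axis, with no hole and with the idle job as the only free job. This time put
$$\Delta_j=b_j-\tilde b_j-(\beta-\tilde\beta)c_2,$$
which is negative for the idle job. In $S$, any other job is run at speed $s_2$ above height $\beta c_2$ and at speed $s_1$ below it, and similarly in $\tilde S$. So $(*)$ still holds, and with it Lemmas 7 and 9.

As in the proof of Lemma 8, a red job that is not free leads to a red job with larger $\Delta$. The idle job is not red, so there is no red job. By Lemma 9, $\pi(t)\le\tilde\pi(t)$ at every checkpoint.

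Thus each of the fewer than $n$ progress values is monotone in $\beta$, and takes at most $2n+1$ values. Together they determine the runs, and hence the configuration. ■

## 6. Open Questions

Question 1: *Is the number of configuration changes quasi-polynomial for the power function $s^\alpha$?* The lower bound covers this case. The proof of Lemma 6 does not, because the work equations are no longer linear.

Question 2: *Can the bound in Theorem 3 be improved to $(nk)^{O(\log n)}$?* The factor $k$ in the exponent comes only from the speeds at linked crossings.

Question 3: *Is the homotopy short for well conditioned instances?* Our construction uses widely separated densities, finely tuned sizes and a narrow range of $\beta$. A polynomial bound may still hold when all the data are polynomially bounded integers, or after a small random perturbation.
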